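\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks[4]
\newcommand{\T}{{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Full-State Prescribed Performance Consensus of Double Integrators over
Jointly Connected Topologies: Counterexamples and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Hou and Cheng, which asserts that their
protocol keeps the relative positions and velocities of double integrators
within separate performance bounds and yields consensus over jointly connected
graphs. We show that the theorem is false as stated, and give an elementary
proof of a corrected version for the same protocol. If the two bounds satisfy a
compatibility condition and hold at the initial and switching instants, they
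hold at all times. Consensus then follows from joint connectivity in two cases.
In the first, the dwell time exceeds a threshold logarithmic in the length of
the connectivity window, and this order cannot be improved. In the second, the
dwell time is arbitrary, the gain is one, all edges share their performance
functions, and the final velocity bound is small enough.
\end{abstract}

\section{Introduction}

Agents that are to reach consensus must often respect limits on their
disagreement along the way. Prescribed performance control (PPC) \cite{BR}
enforces such limits through a feedback that becomes unbounded as an error
approaches its bound. It was brought to multi-agent systems (MASs) of single
integrators in \cite{KDK} and of double integrators in \cite{MKD}.

Separate bounds on an error and on its derivative were treated in
\cite{Hackl} for systems of relative degree two and in \cite{KPD} for robot
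joints. Hackl et al.\ \cite{Hackl} require the derivative bound to be wide
enough for the error to follow its own shrinking bound. Switching adds a second
difficulty, because a disconnected double integrator drifts. Linear feedbacks
that overcome the drift are designed from the excitation or switching data in
\cite{CCLS,WZF,CLH}.

Hou and Cheng \cite[Theorem~1]{HC} state that a PPC protocol achieves both
bounds and consensus over jointly connected graphs. They impose no relation
between the two bounds, and none between the design and the switching times.
Their theorem cannot be proved at its stated strength: Theorem~\ref{th:false}
below gives counterexamples, which apply even to the gains and performance
functions of their numerical example. We know of no earlier correction.

We therefore prove a corrected statement, Theorem~\ref{th:main}. It keeps the
protocol and the two assumptions of \cite{HC}, and drops the four inequalities
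on auxiliary constants. It adds a compatibility condition between the bounds
and, for consensus, one of two further conditions: a long enough dwell time, or
unit gain with common performance functions and a small final velocity bound.
One energy inequality gives both the invariance of the bounds and the decay on
a fixed graph, and one estimate for matrix products handles the switching. No
outside result is used beyond basic facts on differential equations.

\section{Background and Problem Formulation}

\subsection{Notations and Graph Theory}

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones
vector. Graphs are undirected, with nodes $1,\dots,N$ and $N\ge2$. For a graph
with incidence matrix $B$, let $P$ be the orthogonal projection onto the range
of $B$. Then $\Pi=I-P$ averages a vector over each connected component. A
vector $w$ in the range of $B$ sums to zero on every component, so $|w_i|$ is
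at most the sum of the absolute differences of $w$ along some path with fewer
than $N$ edges. For such $w$,
\begin{equation}\label{poincare}
|w|\le N|B^\T w|,\qquad |w|^2\le N^3\max_l|(B^\T w)_l|^2 .
\end{equation}

Time is divided into windows $[t_k,t_{k+1})$ of length at most $\nu$, with
$t_0=0$. Each window consists of $m_k\le\nu/\tau$ subintervals
$[t_k^q,t_k^{q+1})$ of length at least $\tau>0$, the dwell time. On each
subinterval the graph is constant, and its edges are called active.

\subsection{Prescribed Performance Control}

An edge $l=(i,j)$ has errors $y_l=x_i-x_j$ and $z_l=v_i-v_j$, where $x_i$ and
$v_i$ are the position and velocity of agent $i$. While $l$ is active, we
require
\begin{equation}\label{bounds}
|s_l(t)|<\rho_{s,l}(t),\qquad s\in\{y,z\}.
\end{equation}
Here $\rho_{s,l}(t)=(\rho^0_{s,l}-\rho^\infty_{s,l})e^{-g_st}
+\rho^\infty_{s,l}$ has positive parameters. These finitely many performance
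functions take values in some interval $[\rho_-,\rho_+]$ with $\rho_->0$. We
call them \emph{common}, and write $\rho_y,\rho_z$, if they are the same for
all edges. Put $\hat s_l=s_l/\rho_{s,l}$ and
$\alpha_{s,l}=-\dot\rho_{s,l}/\rho_{s,l}$. Let $\alpha_s^+(t)$ be the maximum
of $0$ and the $\alpha_{s,l}(t)$ of the active edges. It is bounded by a
constant $\bar\alpha_s>0$ and tends to zero.

The transformation of \cite{HC} is
$\varepsilon(r)=\ln\frac{1+r}{1-r}$ for $|r|<1$. Define
\[
F(r)=\tfrac12\varepsilon(r)^2,\qquad
f(r)=F'(r)=\frac{2\varepsilon(r)}{1-r^2}.
\]
The function $f$ is odd, and its power series $4r+\cdots$ has nonnegative
coefficients. Hence, for $0\le\theta\le1$,
\begin{equation}\label{fprop}
f'\ge4,\quad 2r^2\le F(r)\le rf(r),\quad |f(\theta r)|\le\theta|f(r)|.
\end{equation}
Substituting $r=\tanh(\varepsilon/2)$ gives
\begin{equation}\label{sinh}
rf(r)=\varepsilon\sinh\varepsilon\ge\varepsilon^2+\tfrac16\varepsilon^4
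\ge\tfrac23(F+F^2).
\end{equation}
We apply $f$ to vectors entrywise. Summing over the active edges, set
\[
U_s=\sum_l\rho_{s,l}F(\hat s_l),\qquad D_s=\sum_l s_lf(\hat s_l).
\]
By the chain rule and \eqref{fprop},
\begin{align}
\dot U_s&=f(\hat s)^\T\dot s
 +\sum_l\alpha_{s,l}\big(s_lf(\hat s_l)-\rho_{s,l}F(\hat s_l)\big)\nonumber\\
&\le f(\hat s)^\T\dot s+\alpha_s^+D_s.\label{dU}
\end{align}

\subsection{Problem Formulation}

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$, with scalar states. Thus
$y=B^\T x$ and $z=B^\T v$, where $B$ belongs to the current graph. The
following two assumptions are those of \cite{HC}.

\begin{assumption}\label{as:joint}
The union of the graphs in each window is connected.
\end{assumption}

\begin{assumption}\label{as:switch}
The active edges satisfy \eqref{bounds} at $t=0$ and at every instant $t_k^q$
that the solution reaches.
\end{assumption}

\emph{Objective:} Maintain \eqref{bounds} for all $t\ge0$, and make the errors
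of the active edges tend to zero.

\section{Main Results}

With a gain $\phi>0$, the protocol of \cite{HC} gives the closed loop
\begin{equation}\label{loop}
\dot x=v,\qquad \dot v=-Bf(\hat y)-\phi Bf(\hat z).
\end{equation}
Theorem~1 of \cite{HC} asserts that the objective is met under
Assumptions~\ref{as:joint} and~\ref{as:switch} whenever positive constants
satisfy
\begin{equation}\label{gains}
\begin{gathered}
4h_1h_4>(h_3-h_2)^2,\qquad h_3-h_2>2h_5\bar\alpha_y,\\
h_4\phi>h_6\bar\alpha_z,\qquad 2h_6\phi>a_2\phi(h_3-h_2)+2h_6a_4.
\end{gathered}
\end{equation}
These inequalities do not restrict \eqref{loop}. For any $\phi>0$, they hold
with $h_2=h_4=1$, $h_5=2$, $h_3=2+4\bar\alpha_y$, $h_1=h_3^2$,
$h_6=\phi/(2\bar\alpha_z)$ and small $a_2,a_4$. The next result therefore
refutes the assertion.

\begin{theorem}\label{th:false}
Fix any $N\ge2$, any $\phi>0$ and any common performance functions.
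\begin{enumerate}
\item[(i)] For some $\tau$ and $\nu$, there are a switching signal and a
solution of \eqref{loop} on $[0,\infty)$ that satisfy
Assumptions~\ref{as:joint} and~\ref{as:switch} and the bounds \eqref{bounds},
while neither $y$ nor $z$ tends to zero.
\item[(ii)] Suppose that $-\dot\rho_y(0)>\rho_z(0)$ and that the first graph
has an edge. From some initial state satisfying \eqref{bounds}, no input
maintains \eqref{bounds} on $[0,\tau)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) We alternate between the star centered at agent 1 (``on'') and any graph in
which agent 1 is isolated (``off''). Give agents $2,\dots,N$ the same initial
state, so that they move together. The scalars $y=x_1-x_2$ and $z=\dot y$ obey
\begin{equation}\label{scalar}
\dot z=-N\big(f(\hat y)+\phi f(\hat z)\big)\ \text{(on)},\qquad
\dot z=0\ \text{(off)}.
\end{equation}
Let $r=\rho_-/2$, $c=f(r/(2\rho_+))$ and $C=N(f(3/4)+c)$. Choose
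$\delta\in(0,\rho_-)$ with
\begin{equation}\label{delta}
\phi f(\delta/\rho_-)\le c/2,\qquad 4\delta^2<cr.
\end{equation}
In the rectangle $|y-r|\le r/2$, $|z|\le\delta$, the on mode satisfies
$c\le-\dot z\le C$ at all times.

Switch on at $(y,z)=(r,\delta)$. The state stays in the rectangle for a time at
most $2\delta/c$, during which $|y-r|\le2\delta^2/c<r/2$. It therefore reaches
the side $z=-\delta$, after a time in $[2\delta/C,\,2\delta/c]$. Switch off at
that moment. The state drifts to $(-r,-\delta)$ in a time in
$[3r/(2\delta),\,5r/(2\delta)]$. Since \eqref{scalar} is odd in $(y,z)$, the
two steps can be repeated forever with alternating signs.

The resulting instants define a switching signal whose phases have lengths
between two positive constants, so Assumption~\ref{as:joint} holds. All errors
stay below $\rho_-$, which gives \eqref{bounds} and
Assumption~\ref{as:switch}. Yet $|y|=r$ and $|z|=\delta$ whenever the star is
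switched on.

(ii) For a small $t^*\in(0,\tau)$, there is a number $y_0$ with
\[
\rho_y(t^*)+\int_0^{t^*}\rho_z\,dt<y_0<\rho_y(0).
\]
Place one end of an edge $l$ at $y_0$ and all other agents at $0$, all at rest.
If $|z_l|<\rho_z$ on $[0,t^*]$, then
$|y_l(t^*)|\ge y_0-\int_0^{t^*}\rho_z\,dt>\rho_y(t^*)$.
\end{IEEEproof}

\begin{remark}
Assumption~\ref{as:switch} could be read as also postulating that the solution
reaches every $t_k^q$. That reading excludes (ii), but not (i). Also, we use
the factor $J=2/(1-\hat s^2)$ printed in \cite{HC}, whereas the chain rule
gives $J/\rho$. With the latter, the proof above changes only in the choice of
$c$, $C$ and $\delta$.
\end{remark}

\begin{remark}
The argument in \cite{HC} has three gaps. It infers that $Bf(\hat y)$ is
bounded because $y$ is, although $f$ is unbounded on $(-1,1)$. It derives the
decrease of its potential function only for large transformed errors, and then
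uses it near zero. It also omits the jumps of that function when edges appear.
\end{remark}

Part (ii) calls for a relation between the two bounds. We use a network version
of the condition in \cite{Hackl}.

\begin{assumption}\label{as:compat}
On the closure of each subinterval, every edge $l$ of its graph satisfies
\begin{equation}\label{compat}
\alpha_y^+(t)\,\rho_{y,l}(t)<\rho_{z,l}(t).
\end{equation}
\end{assumption}

For common performance functions, \eqref{compat} reads $-\dot\rho_y<\rho_z$. In
general it holds automatically for large $t$.

From now on, $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $N$, $\phi$ and the performance functions.

On a fixed graph, put $\xi=Px$ and $\eta=Pv$. The vector $\Pi v$ is constant,
and by \eqref{poincare} we have $|\xi|+|\eta|\le C$ as long as \eqref{bounds}
holds. For $\mu>0$, consider the energy
\[
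V=\tfrac12|\eta+\mu\xi|^2+U_y,
\]
whose cross term is the usual device for damped oscillators \cite{Khalil}.
Differentiate, using $B^\T(\eta+\mu\xi)=z+\mu y$ and \eqref{dU}. The terms
$z^\T f(\hat y)$ cancel, and we obtain
\begin{equation}\label{key}
\dot V\le\mu\eta^\T(\eta+\mu\xi)-(\mu-\alpha_y^+)D_y
-\phi(z+\mu y)^\T f(\hat z).
\end{equation}
The next two lemmas come from two choices of $\mu$.

\begin{lemma}\label{lem:inv}
Fix a graph for which \eqref{compat} holds on $[t',t'']$. A solution of
\eqref{loop} that satisfies \eqref{bounds} at $t'$ exists and satisfies
\eqref{bounds} on all of $[t',t'']$.
\end{lemma}

\begin{IEEEproof}
The vector field is smooth on the open set \eqref{bounds}. Suppose that the
maximal solution in this set ends at $T\le t''$. The state is bounded on
$[t',T)$. If $U_y$ and $U_z$ are bounded too, the solution stays in a compact
subset of \eqref{bounds} and extends past $T$, a contradiction.

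By \eqref{compat} at $T$, there are $\mu>0$ and $\theta\in(0,1)$ such that
$\alpha_y^+\le\mu$ and $\mu\rho_{y,l}\le\theta\rho_{z,l}$ near $T$, for all
$l$. Then $(z_l+\mu y_l)f(\hat z_l)$ is nonnegative if $|\hat z_l|\ge\theta$,
and it is bounded otherwise. By \eqref{key}, $\dot V$ is bounded above near
$T$. Hence $U_y$ is bounded, and so is $f(\hat y)$.

Put $p=Bf(\hat z)$, so that $D_z=\eta^\T p$. By \eqref{dU} and \eqref{loop},
\[
\dot U_z\le-\phi|p|^2+\big(|Bf(\hat y)|+\bar\alpha_z|\eta|\big)|p|.
\]
The right side is bounded above, so $U_z$ is bounded.
\end{IEEEproof}

\begin{lemma}\label{lem:decay}
There are $T_0\ge0$, $K\ge1$ and $\lambda>0$, depending only on $N$, $\phi$ and
the performance functions, with the following property. On a fixed graph, a
solution satisfying \eqref{bounds} at a time $t'\ge T_0$ continues to do so,
and $E=|\xi|+|\eta|$ obeys
\[
E(t)\le Ke^{-\lambda(t-t')}E(t'),\qquad t\ge t'.
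\]
\end{lemma}

\begin{IEEEproof}
Let $d=N^2\rho_+/4$. By \eqref{poincare} and \eqref{fprop},
$|\xi|^2\le dD_y$ and $|\eta|^2\le dD_z$. Put $\theta=2\mu\rho_+/\rho_-$, and
fix $\mu$ so small that
\[
\theta\le1,\qquad \phi\theta+d\mu^2\le\tfrac14,\qquad 8d\mu\le\phi.
\]
Choose $T_0$ so that $\alpha_y^+\le\mu/2$ from $T_0$ on, for every graph. Then
\eqref{compat} holds there, and Lemma~\ref{lem:inv} gives \eqref{bounds}.

On each edge, either $\mu|y_l|\le|z_l|/2$, or
$|\hat z_l|\le\theta|\hat y_l|$ and hence
$|f(\hat z_l)|\le\theta|f(\hat y_l)|$. It follows that
\[
(z+\mu y)^\T f(\hat z)\ge\tfrac12D_z-\mu\theta D_y.
\]
Also $\mu\eta^\T(\eta+\mu\xi)\le2\mu|\eta|^2+\mu^3|\xi|^2$. Thus \eqref{key}
gives
\[
\dot V\le-\tfrac14(\mu D_y+\phi D_z)\le-c(V+V^2).
\]
For the last step, $|\eta+\mu\xi|^2$ is at most $C$ and at most $C(D_y+D_z)$,
while $U_y+U_y^2\le CD_y$ by \eqref{sinh}. Consequently $W=V/(1+V)$ satisfies
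$\dot W\le-cW$.

It remains to check that $cE^2\le W\le CE^2$. Since $U_y\ge c|\xi|^2$, we have
$V\ge cE^2$, and the lower bound follows from $E\le C$. If all
$|\hat y_l|\le1/2$, then $W\le V\le CE^2$. Otherwise $E\ge c$, and
$W<1\le CE^2$.
\end{IEEEproof}

The third lemma is of a known kind. Products of projections measure joint
connectivity in \cite{WZF,CLH}, and summing squared steps is standard for
projection algorithms \cite{BB}. We include the proof with the constant
\[
\gamma=\frac{\tau}{12N^3\nu}.
\]

\begin{lemma}\label{lem:prod}
Let $B_0,\dots,B_{m-1}$, with $m\le\nu/\tau$, be incidence matrices of graphs
whose union is connected. Suppose that the matrix $A_q$ is the identity on
$\ker B_q^\T$ and maps the range of $B_q$ into itself with norm at most $1/2$.
Then $A_{m-1}\cdots A_0$ has norm at most $1-\gamma$ on $\mathbf 1^\perp$.
\end{lemma}

\begin{IEEEproof}
Take $w_0\perp\mathbf 1$, and set $w_{q+1}=A_qw_q$ and $d_q=|P_qw_q|$. Then
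\[
|w_q|^2-|w_{q+1}|^2\ge\tfrac34d_q^2,\qquad |w_{q+1}-w_q|\le\tfrac32d_q.
\]
Hence $|P_qw_0|\le d_q+|w_q-w_0|\le\frac32\sum_jd_j$. Across an edge of the
$q$th graph, the entries of $w_0$ differ by at most $\sqrt2|P_qw_0|$. Applying
\eqref{poincare} to the union graph, and then the Cauchy--Schwarz inequality,
we get
\[
|w_0|^2\le\tfrac92N^3\Big(\sum_jd_j\Big)^2\le6N^3m\big(|w_0|^2-|w_m|^2\big).
\]
Thus $|w_m|^2\le(1-2\gamma)|w_0|^2\le(1-\gamma)^2|w_0|^2$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\phi>0$, and let Assumptions~\ref{as:joint}--\ref{as:compat} hold. Then
the solution of \eqref{loop} exists and satisfies \eqref{bounds} for all
$t\ge0$. Moreover, all differences $x_i-x_j$ and $v_i-v_j$ tend to zero
exponentially in each of the following cases.
\begin{enumerate}
\item[(a)] $\tau\ge C_0\ln(2+\nu)$, where $C_0$ depends only on $N$, $\phi$ and
the performance functions.
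\item[(b)] $\phi=1$, the performance functions are common, and
\[
\rho_z^\infty<\min\Big\{\frac{4\tau}{N^2},\
\frac{\tau\rho_y^\infty}{240N^3\nu^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We treat the bounds first, then case (a), and finally case (b).

Phase I. Apply Lemma~\ref{lem:inv} to the subintervals in turn, starting each
one with Assumption~\ref{as:switch}. Their lengths are at least $\tau$, so this
proves the first assertion. The centroid moves at constant velocity, and the
feedback involves only differences. After subtracting the centroid, we may
assume $x,v\perp\mathbf 1$. It remains to show that $x$ and $v$ decay
exponentially.

Phase II. Assume (a), with $C_0\ge2$, so that $\nu\ge\tau\ge1$. For $X=(x,v)$,
use the norm $\|X\|=|x|+R|v|$ with $R=2\nu/\gamma\ge1$. Consider a window that
starts after $T_0$. Let $\ell_0,\dots,\ell_{m-1}$ be the lengths of its
subintervals and $X_0,\dots,X_m$ the states at their endpoints. The component
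averages move freely, and Lemma~\ref{lem:decay} bounds the remainder. Hence
\begin{gather*}
\|X_{q+1}-M_qX_q\|\le\vartheta\|X_q\|,\qquad \vartheta=RKe^{-\lambda\tau},\\
M_q(x,v)=\big(\Pi_q(x+\ell_qv),\,\Pi_qv\big).
\end{gather*}
A product of consecutive $M_q$ sends $(x,v)$ to $(A(x+\ell v),Av)$, where
$\ell\le\nu$ and $A$ is the corresponding product of the $\Pi_q$. Its norm is
at most $1+\nu/R=1+\gamma/2\le2$. By Lemma~\ref{lem:prod} with $A_q=\Pi_q$, the
product over the whole window has norm at most
$(1-\gamma)(1+\gamma/2)\le1-\gamma/2$.

Since $m\le\nu$ and $1/\gamma\le12N^3\nu$,
\[
32m\vartheta/\gamma\le10^4KN^6\nu^4(2+\nu)^{-\lambda C_0}\le1
\]
once $C_0$ is large in terms of $N$, $K$ and $\lambda$. Iterating the recursion
shows that $S=\max_q\|X_q\|$ satisfies $S\le2\|X_0\|+2m\vartheta S$, so
$S\le4\|X_0\|$. In the same way,
\[
\|X_m\|\le(1-\gamma/2)\|X_0\|+2m\vartheta S\le(1-\gamma/4)\|X_0\|.
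\]
Within the window, Lemma~\ref{lem:decay} gives $\|X(t)\|\le(2+RK)S$. As the
windows have length at most $\nu$, the decay is exponential.

Phase III. Assume (b). As in linear designs \cite{CHT}, we pass to a
first-order system for a combination of position and velocity. Put
$\kappa=\rho_z/\rho_y$ and $w=v+\kappa x$, so that
$\hat y+\hat z=B^\T w/\rho_z$. Because $f$ is odd,
\[
f(\hat y_l)+f(\hat z_l)=\omega_l(t)\,(\hat y_l+\hat z_l),
\]
where $\omega_l\ge4$ is the average of $f'$ between $-\hat z_l$ and $\hat y_l$.
Along the given solution, $L(t)=B\,{\rm diag}\{\omega_l\}B^\T/\rho_z$ is
piecewise continuous, and \eqref{loop} becomes
\begin{equation}\label{wsys}
\dot w=-Lw+\kappa w+(\dot\kappa-\kappa^2)x,\qquad \dot x=-\kappa x+w.
\end{equation}
Let $b=\rho_z^\infty/\rho_y^\infty$ and $\beta=\gamma/\nu$. By (b), we have
$\beta>20b$ and, from some time $T$ on,
\[
b/2\le\kappa\le2b,\qquad |\dot\kappa-\kappa^2|\le2b^2,\qquad
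\rho_z\le4\tau/N^2.
\]

The transition matrix $\Phi(t,t')$ of $-L$ has norm at most one. After $T$,
\eqref{poincare} gives $p^\T Lp\ge|p|^2/\tau$ for $p$ in the range of $B$. The
transition over each subinterval thus satisfies the hypothesis of
Lemma~\ref{lem:prod}, as $e^{-1}<1/2$. An interval $[t',t]$ contains at least
$(t-t')/\nu-2$ whole windows. For $t\ge t'\ge T$, the norm of $\Phi(t,t')$ on
$\mathbf 1^\perp$ is therefore at most $2e^{-\beta(t-t')}$.

Variation of constants in \eqref{wsys} now gives $|w|\le p_1$ and
$|x|\le p_2$, where
\begin{align*}
\dot p_1&=-\beta p_1+4b|w|+4b^2|x|, & p_1(T)&=2|w(T)|,\\
\dot p_2&=-\tfrac b2p_2+|w|, & p_2(T)&=|x(T)|.
\end{align*}
It follows that
\[
\frac{d}{dt}(p_1+16bp_2)\le-(\beta-20b)p_1-4b^2p_2.
\]
Hence $w$, $x$ and $v=w-\kappa x$ decay exponentially.
\end{IEEEproof}

\begin{remark}
Cycles are allowed in both cases. A fixed connected graph falls under (a) for
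every $\phi>0$, since one may take $\tau=\nu$ as large as needed. Case (b)
covers any given $\tau$ and $\nu$ by tightening the final velocity bound. This
is consistent with Assumption~\ref{as:compat}, which holds for every
$\rho_z^\infty>0$ if $g_z\le g_y$ and $g_y(\rho_y^0-\rho_y^\infty)<\rho_z^0$.
\end{remark}

Finally, a long dwell time alone does not give consensus, and the logarithm in
(a) cannot be replaced by a function of smaller order.

\begin{theorem}\label{th:sharp}
Fix $N\ge2$, $\phi>0$ and common performance functions. There is $C_1>0$ such
that, for every sufficiently large $\tau$ and for $\nu=e^{C_1\tau}$, some
switching signal and some solution of \eqref{loop} on $[0,\infty)$ satisfy
Assumptions~\ref{as:joint}--\ref{as:compat} while $y$ does not tend to zero.
\end{theorem}

\begin{IEEEproof}
Use \eqref{scalar}, with no edges in the off mode. Let $r=\rho_-/(4K)$, and
take $\tau\ge\max\{1,T_0\}$ with $4K\tau e^{-\lambda\tau}\le1$. Suppose that
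the star is switched on at $t'\ge T_0$ with $|y|=r$ and $|z|\le r$. Here $E$ is
a fixed multiple of $|y|+|z|$, so Lemma~\ref{lem:decay} gives
\begin{equation}\label{upper}
|y|+|z|\le2Kre^{-\lambda(t-t')}\le\rho_-/2.
\end{equation}
Thus $\dot z=-b_1(t)y-b_2(t)z$ with $c\le b_1,b_2\le C$, and Gronwall's
inequality gives $|y|+|z|\ge re^{-C(t-t')}$.

Let $\zeta$ be the maximum of $|z|$ on $I=[t'+\tau,t'+\tau+1]$. Integrating the
equation for $z$ gives $|\int_Ib_1y\,dt|\le C\zeta$, so $|y|\le C\zeta$
somewhere in $I$. Therefore $\zeta\ge ce^{-C\tau}$. Switch off at a time in $I$
at which $|z|=\zeta$. By \eqref{upper}, $|y|\le r/2$ and $\zeta\le r/(2\tau)$
at that time. The drift brings $|y|$ back to $r$ after a time between $\tau$
and $2r/\zeta\le Ce^{C\tau}$. Switch on again and repeat.

Begin with an off phase of length $\tau$ at $(y,z)=(r,0)$. Each off phase and
the following on phase form a window of length at most $e^{C_1\tau}$. All
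errors stay below $\rho_-$, and edges are active only from $T_0$ on, where
\eqref{compat} holds. Every on phase starts with $|y|=r$.
\end{IEEEproof}

\section{Numerical Example}

The simulation in \cite{HC} uses $N=5$, $\phi=1$, constants satisfying
\eqref{gains}, and
\[
\rho_y(t)=4.9e^{-1.5t}+0.1,\qquad \rho_z(t)=4.9e^{-0.8t}+0.1.
\]
Here $-\dot\rho_y(0)=7.35>5=\rho_z(0)$. Start one end of an active edge $l$ at
$4.95$ and the other agents at $0$, all at rest. If the velocity bound holds up
to $t=0.05$, then
\[
|y_l(0.05)|\ge4.95-5\times0.05=4.7>4.65>\rho_y(0.05).
\]
So \eqref{bounds} fails before the first switch of that simulation, at
$t=0.1$.

Raising $\rho_z^0$ from $5$ to $8$ makes Assumption~\ref{as:compat} hold. For
either value, $r=0.05$ and $\delta=10^{-4}$ satisfy \eqref{delta}, so the
switching signal of Theorem~\ref{th:false}(i) prevents consensus. Our results
neither contradict nor cover the particular trajectory plotted in \cite{HC}.

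\section{Conclusion}

Joint connectivity and admissible errors at the switching instants do not
suffice for the theorem of \cite{HC}. When the two bounds are also compatible,
its protocol maintains them for every gain, and it reaches consensus
exponentially under either condition of Theorem~\ref{th:main}. These conditions
are sufficient only. We have not characterized consensus under fast switching
for a general gain or for edge-dependent performance functions.

\end{document}
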